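\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\ZM}{\mathbb Z/M\mathbb Z}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\nd}{n_{\mathrm d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gal}{Gal}

\title{Exact Separation Capacity of Deep Scattering Networks\\ with Prescribed Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
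H\"aberle and B\"olcskei studied the separation capacity of scattering networks with non-polynomial nonlinearities through a dimension formula for one node and an upper bound for the whole network. We determine the capacity of the whole network exactly, at every depth. Our main result concerns the modulus nonlinearity and signals of length at least $24$. It holds for all one-sided band-pass filters whose widths are at least three and do not increase along paths, whatever their values on the pass band. We show that the only linear relations among the neurons come from scaling, translating, or conjugating filters. The proof uses the Galois theory of nested square roots. We also obtain the exact capacity for the hyperbolic tangent and the sigmoid, and we correct and extend the one-node formula. For the Weyl--Heisenberg frame of odd length with $L$ band-pass filters of width $R$, the modulus network of depth $\nd$ has capacity $4R\sum_{n=0}^{\nd}(L/2)^n$.
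\end{abstract}

\section{Introduction}
A scattering network extracts features from a signal by alternating convolutions and pointwise nonlinearities along the branches of a tree. Mallat \cite{mallat} introduced the construction with wavelets and the modulus, and Wiatowski and B\"olcskei \cite{wb} extended it to other filters and nonlinearities. Since the features are typically passed to a linear classifier \cite{bruna}, one would like to know how many labeled signals such a classifier can separate. The separation capacity, which goes back to Cover \cite{cover}, makes this question precise.

H\"aberle and B\"olcskei \cite{hb} expressed the capacity through the dimension of the linear span of the features. They computed it for one family of networks, built from a Weyl--Heisenberg frame and $|\cdot|^2$, in which all layers beyond the second vanish. Their main result on general nonlinearities concerns a single node. For several layers they give an upper bound and numerical values, and they identify possible linear dependencies among different nodes as the obstacle to an exact answer. Their subsequent papers \cite{hb-function,hb-low} treat low-dimensional datasets, with monomial nonlinearities in the case of scattering networks.

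In this paper, we determine these dependencies. The filters are prescribed and are not assumed to be generic. This matters because filter banks are highly structured, and their symmetries do change the answer. Linear independence of neurons has been studied for sigmoidal networks by Fefferman \cite{fefferman} and by Vla\v ci\'c and B\"olcskei \cite{vb}, who exploit the poles of the analytically continued network. The modulus is algebraic and has no poles, so it needs a different argument. We use Kummer theory and the action of a Galois group on square classes, tools familiar from the work of Odoni \cite{odoni} and Stoll \cite{stoll} on iterated polynomials. The new ingredient is a descent along the layers whose cost does not accumulate with depth.

\paragraph{Contributions.} All our results are for networks without pooling.
\begin{enumerate}[label=(\roman*)]
\item Our main result, Theorem~\ref{thm:main}, gives the exact capacity of modulus networks of any depth and with any number of filters, under explicit conditions on the spectral supports.
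\item Theorem~\ref{thm:node} gives sharp bounds for a single node with any piecewise real-analytic, nowhere polynomial nonlinearity. It shows that the one-node formula of \cite{hb} needs an additional hypothesis, and identifies it. Theorem~\ref{thm:sig} shows that the multi-layer upper bound of \cite{hb} is attained for sigmoidal nonlinearities.
\item We evaluate the formulas for the frames considered in \cite{hb}. This gives exact values for five of the six non-polynomial configurations examined numerically there, and an upper bound for the sixth.
\end{enumerate}

Sections~\ref{sec:cap} and~\ref{sec:net} recall separation capacity and scattering networks. Section~\ref{sec:main} contains the results, and Section~\ref{sec:design} their consequences for network design. Notation is collected in Appendix~\ref{app:notation}, and auxiliary lemmas are proved in Appendix~\ref{app:proofs}.

\section{Separation Capacity}\label{sec:cap}
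Let $\Phi\colon\R^m\to\R^{m'}$ be measurable. A partition $\{F_+,F_-\}$ of a finite set is \emph{$\Phi$-separable} if some linear functional is positive on $\Phi(F_+)$ and negative on $\Phi(F_-)$.

\begin{definition}[\cite{hb}]
The \emph{separation capacity} $\SC(\Phi)$ is the largest $N$ such that, for almost every $N$-tuple of points, at least half of its $2^N$ dichotomies are $\Phi$-separable. It is $0$ if no such $N$ exists.
\end{definition}

\begin{theorem}[{\cite[Subsection 2.2]{hb}}]\label{thm:hb}
We have $\SC(\Phi)=2\min_A\dim_\R\spn_\R\Phi(A)$, where $A$ ranges over the sets of positive Lebesgue measure.
\end{theorem}

Complex spaces are identified with real spaces of twice the dimension. The dimension in Theorem~\ref{thm:hb} is also that of the function space spanned by the real components of $\Phi|_A$. Our task is therefore to prove linear independence on every set of positive measure. We shall often use that a nonzero real-analytic function on a connected open set vanishes only on a null set \cite{mityagin}.

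\section{Scattering Networks}\label{sec:net}
Signals are vectors in $\C^M$ indexed by $\ZM$. Layer $n$ has finitely many nonzero filters $\{g_\lambda\}_{\lambda\in\Lambda_n}$ and an output filter $\chi_n$, and we put $C_n\coloneqq\supp\widehat{\chi_n}$. Given a pointwise nonlinearity $\rho$, the feature map of a path $q=(\lambda_1,\dots,\lambda_n)$ is
\[
U[q]f\coloneqq U[\lambda_n]\cdots U[\lambda_1]f,\qquad U[\lambda]f\coloneqq\rho(f*g_\lambda),
\]
with $U[e]f\coloneqq f$ for the empty path $e$. For $q\ne e$, the functions $f\mapsto(U[q]f)_k$ are called \emph{neurons}. Let $\mathcal Q$ be a finite set of paths that contains all prefixes of its elements. The scattering network is
\[
\Phi(f)\coloneqq\big((U[q]f)*\chi_{|q|+1}\big)_{q\in\mathcal Q}.
\]
The network of depth $\nd$ in \cite{hb} corresponds to the set of all paths of length at most $\nd$. Smaller sets cover pruned trees such as those in \cite{bruna}. No frame condition is needed below.

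\begin{definition}
A nonzero vector $g$ is \emph{one-sided} if $\supp\widehat g$ lies in $(0,M/2)$ or in $(M/2,M)$. If, in addition, $\supp\widehat g$ consists of $R$ consecutive integers, $g$ is a \emph{one-sided band-pass filter of width $R$}.
\end{definition}

For the modulus, some nodes are redundant for elementary reasons.

\begin{definition}
Two filters $g,g'$ of the first layer are \emph{equivalent} if $g'=cT_kg$ for some $c\in\C^\times$ and $k\in\ZM$. In the other layers we also allow $g'=cT_k\overline g$. Two paths of equal length are equivalent if their filters are equivalent in every layer. We write $N_n$ for the number of equivalence classes of paths of length $n$ in $\mathcal Q$.
\end{definition}

If $\rho=|\cdot|$, the inputs to all layers but the first are real. Hence the feature maps of equivalent paths agree up to a translation and a positive constant factor.

\section{Exact Separation Capacity of Scattering Networks}\label{sec:main}
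\subsection{Example: A single node}
We call $\rho\colon\C\to\C$ \emph{nowhere polynomial} if it is real-analytic off a closed null set and agrees with a polynomial in $z,\overline z$ on no nonempty open set. This includes the nonlinearities $\varrho_{\mathrm a}\overline{\varrho_{\mathrm b}}$ of \cite[Subsection 4.2]{hb}, apart from those that vanish on an open set. We need a classical fact about ridge functions; see \cite{pinkus}.

\begin{lemma}\label{L:ridge}
Let $\ell_1,\dots,\ell_s$ be nonzero, pairwise non-proportional complex linear forms on $\C^m$, and let $h_j$ be smooth near $\ell_j(x_0)$. If $\sum_jh_j\circ\ell_j$ is constant near $x_0$, then each $h_j$ is a polynomial in $z,\overline z$ near $\ell_j(x_0)$.
\end{lemma}
\begin{proof}
The case $s=1$ is clear. Otherwise, differentiate along vectors $v_j\in\ker\ell_j$, $j=2,\dots,s$. Only the first term remains. The values $\ell_1(v_j)\in\C$ can be chosen freely, so all partial derivatives of $h_1$ of order $s-1$ vanish. The same applies to each $h_j$.
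\end{proof}

\begin{theorem}\label{thm:node}
Let $g\ne0$, $S\coloneqq\supp\widehat g$, and let $\rho$ be nowhere polynomial. For every $A\subseteq\C^M$ of positive measure,
\[
|\langle S-S\rangle|\le\dim_\C\spn_\C\{\rho(f*g):f\in A\}\le|\langle S\rangle|.
\]
For every $g$ and $A$, the lower bound is attained by $\rho(z)=|z|$ and the upper bound by $\rho(z)=e^z$.
\end{theorem}
\begin{proof}
Consider the linear forms $z_k(f)\coloneqq(f*g)_k=M^{-1}\sum_{m\in S}\widehat f_m\widehat g_m\omega^{km}$. We have $z_k=z_l$ exactly when $|\langle S\rangle|$ divides $k-l$. This gives the upper bound, which is due to \cite{hb}. It is attained by $e^z$, since exponentials of distinct linear forms are linearly independent.

Similarly, $z_k$ and $z_l$ are proportional exactly when $h\coloneqq|\langle S-S\rangle|$ divides $k-l$, and then $|z_k|=|z_l|$. So the dimension is at most $h$ for the modulus. For general $\rho$, the functions $\rho(z_0),\dots,\rho(z_{h-1})$ are real-analytic on an open set of full measure, one component of which meets $A$ in positive measure. A linear relation on $A$ extends to this component, and is trivial by Lemma~\ref{L:ridge}.
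\end{proof}

\begin{remark}
The one-node theorem in \cite[Subsection 4.2]{hb} asserts the value $|\langle S\rangle|$ whenever $|S|>1$, for a class containing the modulus. For $M=4$ and $S=\{1,3\}$, however, the modulus gives $2$ rather than $4$. By Theorem~\ref{thm:node}, the asserted value is correct for all nowhere polynomial $\rho$ if and only if $\langle S-S\rangle=\langle S\rangle$. The relevance of cosets was noted in \cite{hb-low} in connection with upper bounds for monomials.
\end{remark}

\subsection{Modulus networks of arbitrary depth}
The preceding argument needs the filtered signal to range over an open subset of a linear space. This fails for a deep layer taken as a whole. Indeed, all descendants of a first-layer modulus node of width $R$ are algebraic functions of only $2R-1$ real parameters. Nevertheless, their neurons are linearly independent.

\begin{theorem}\label{thm:main}
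Let $M\ge24$ and $\rho=|\cdot|$, and assume the following.
\begin{enumerate}[label=(\roman*)]
\item Every $g_\lambda$ is a one-sided band-pass filter of width $R_\lambda\ge3$.
\item For every $(\lambda_1,\dots,\lambda_n)\in\mathcal Q$, we have $R_{\lambda_1}\ge\dots\ge R_{\lambda_{n-1}}$.
\end{enumerate}
Choose one path from each equivalence class of nonempty paths in $\mathcal Q$. Then the neurons of these paths, together with $\Re f_k$ and $\Im f_k$, $k\in\ZM$, are linearly independent on every set of positive measure. For arbitrary output filters,
\begin{equation}\label{eq:main}
\SC(\Phi)=4|C_1|+2\sum_{n\ge1}N_n\,|C_{n+1}\cup(-C_{n+1})|.
\end{equation}
\end{theorem}

Assumption (ii) is void for depth at most two, and holds at every depth if all widths are equal.

The neurons are nested square roots over the field of rational functions of $f$ and $\overline f$. We shall show that each of them doubles the degree of the field. We first treat a single path, and then pass to the tree.

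\paragraph{Algebraic setting.}
Regard $u_0\coloneqq(f,\overline f)$ as $2M$ algebraically independent elements, and let $\K$ be an algebraic closure of $\C(u_0)$. All fields below lie between $\C$ and $\K$, and all automorphisms fix $\C$. Every automorphism of such a field extends to $\K$, first along a transcendence basis and then to the algebraic closure.

Elements of $F^\times$ are called \emph{independent in $F$} if no product of a nonempty subfamily is a square in $F$. We use two facts from Kummer theory. First, $F(\sqrt{a_1},\dots,\sqrt{a_s})$ has degree $2^s$ over $F$ exactly when the $a_j$ are independent. Second, $x\in F^\times$ is a square in this extension exactly when $x$ times a product of some $a_j$ is a square in $F$.

\begin{definition}
Let $g_1,\dots,g_n$ be one-sided band-pass filters of widths $R_1\ge\dots\ge R_n\ge3$. A \emph{chain} consists of vectors $u_1,\dots,u_n\in\K^M$ with
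\[
u_1^2=(f*g_1)(\overline f*\overline{g_1}),\qquad u_i^2=(u_{i-1}*g_i)(u_{i-1}*\overline{g_i})\quad(i\ge2).
\]
We write $L_{i,j}\coloneqq\C(u_i,\dots,u_j)$ for $0\le i\le j\le n$.
\end{definition}

The next lemma says that linear forms are independent in the field of one node, and that adjoining the preceding node destroys only a bounded amount of independence.

\begin{lemma}\label{L:chain}
For every chain and $1\le i\le n$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Nonzero, pairwise non-proportional complex linear forms, evaluated at $u_i$, are nonzero and independent in $\C(u_i)$.
\item Let $E$ be an algebraic extension of $\C(u_i)$. Any $M+1$ elements of $E^\times$ that are squares in $E(u_{i-1})$ are dependent in $E$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

We offset this loss by changing signs. The group $\{\pm1\}^M$ acts on linear forms by $(\varepsilon w)(u)\coloneqq w(\varepsilon u)$. From now on, forms are taken up to nonzero complex factors, which are squares. A form is one-sided if its coefficient vector is. Let $\mathcal F$ be the union of the orbits of the one-sided forms. For finite $J\subseteq\mathcal F$, set
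\[
\Pi_J(u)\coloneqq\prod_{w\in J}w(u).
\]
Then $\Pi_J(\varepsilon u)=\Pi_{\varepsilon J}(u)$, and $\Pi_J\Pi_{J'}$ equals $\Pi_{J\triangle J'}$ up to a square. We call $J$ \emph{$t$-thin} if it is nonempty and meets every orbit in at most $t$ elements.

For a one-sided band-pass filter $g$ of width at least three, let $J_g$ consist of the forms $u\mapsto(u*g)_k$ and $u\mapsto(u*\overline g)_k$. These $2M$ forms are one-sided. They are distinct because $\supp\widehat g$ contains two consecutive frequencies and is disjoint from its reflection.

\begin{lemma}\label{L:signs}
Let $M\ge24$.
\begin{enumerate}[label=(\roman*)]
\item Every nonempty finite set of one-sided forms is $2$-thin.
\item If $J$ is $t$-thin with $t\le16$, then $J\triangle\varepsilon J$ is $2t$-thin for some $\varepsilon$.
\item If $J$ is $16$-thin, there are sign vectors $\varepsilon,\eta_0,\dots,\eta_{M+1}$ such that the indicator functions of the sets $\eta_j(J\triangle\varepsilon J)$ are linearly independent over $\mathbb F_2$.
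\item For $g$ as above, there are sign vectors $\varepsilon,\eta_0,\dots,\eta_{M+1}$ such that the $2M+4$ sets $\eta_jJ_g$ and $\eta_j\varepsilon J_g$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:signs}.\end{proof}

Our last tool derives independence in a tree from conditions on its paths. A \emph{radical tree} over a field $K$ is a finite tree $\mathcal T$ with root $e$ and a vector $u_q\in(\K^\times)^M$ at each node $q\ne e$, subject to the following requirement. Write $q^-$ for the parent of $q$, and put $P_e\coloneqq K$ and $P_q\coloneqq P_{q^-}(u_q)$. Then the \emph{radicands} $u_{q,k}^2$ must lie in $P_{q^-}$. A \emph{word at $p$} is the product of the radicands over a nonempty set of pairs $(q,k)$ with $q^-=p$. Subtrees always contain the root. For a subtree $\mathcal S$, let $K_{\mathcal S}$ be the field generated over $K$ by its vectors, and let $\partial\mathcal S$ be the set of nodes outside $\mathcal S$ whose parent is in $\mathcal S$.

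\begin{lemma}\label{L:tree}
Suppose that a radical tree satisfies the following conditions.
\begin{enumerate}[label=(\alph*)]
\item No word at $e$ is a square in $K$.
\item For every word $W$ at a node $p\ne e$, there are $\sigma,\tau\in\Gal(P_p/P_{p^-})$ such that $W\,\sigma(W)\,\tau(W)\,\tau\sigma(W)$ is not a square in $P_p$.
\end{enumerate}
Then $[K_{\mathcal T}:K]=2^{M(|\mathcal T|-1)}$. Moreover, if $\mathcal R$ is a subtree and $x\in K_{\mathcal R}^\times$ is a square in $K_{\mathcal T}$, then $xy$ is a square in $K_{\mathcal R}$ for some possibly empty product $y$ of radicands of nodes in $\partial\mathcal R$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tree}.\end{proof}

The following proposition is the core of the argument.

\begin{proposition}\label{prop:path}
Let $M\ge24$. For every chain of length $n$, we have $[L_{0,n}:L_{0,n-1}]=2^M$, and $\Pi_J(u_n)$ is not a square in $L_{0,n}$ for any $16$-thin $J$.
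\end{proposition}

We first record a consequence. Suppose that the proposition holds for $u_1,\dots,u_j$, and let $0\le i<j$. Then $\Gal(L_{i,j}/L_{i,j-1})$ consists of all sign changes of $u_j$. Since $L_{i,j}\subseteq L_{0,j}$, two applications of Lemma~\ref{L:signs}(ii) give:
\begin{equation}\label{eq:star}
\parbox{0.84\textwidth}{If $W=\Pi_J(u_j)$ with $J$ $4$-thin, there are $\sigma,\tau\in\Gal(L_{i,j}/L_{i,j-1})$ such that $W\,\sigma(W)\,\tau(W)\,\tau\sigma(W)$ is not a square in $L_{i,j}$.}
\end{equation}
This property is preserved when an automorphism of $\K$ is applied to $u_i,\dots,u_j$.

\begin{proof}[Proof of Proposition~\ref{prop:path}]
We use induction on $n$, so \eqref{eq:star} is available for $j<n$. Consider a product of a nonempty subfamily of the $u_{n,k}^2$. For $n=1$, it is a product of distinct linear forms in the polynomial ring $\C[u_0]$. For $n>1$, it equals $\Pi_{J'}(u_{n-1})$ for a $2$-thin set $J'\subseteq J_{g_n}$. In neither case is it a square in $L_{0,n-1}$, which proves the degree statement. In particular, for $1\le i\le n$, every sign change of $u_i$ is induced by an automorphism of $\K$ that fixes $u_{i-1}$.

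Now suppose that $Z\coloneqq\Pi_J(u_n)$ is a square in $L_{0,n}$, with $J$ $16$-thin. Abbreviate $L_i\coloneqq L_{i,n}$. For $1\le i<n$, choose $\varepsilon^{(i)}$ and $\eta_j^{(i)}$ by Lemma~\ref{L:signs}(iv) for $g_{i+1}$. For $i=n$, choose them by Lemma~\ref{L:signs}(iii) for $J$. Consider the following statement.
\begin{quote}
$(D_i)$\quad There are $y\in\C(u_{i-1})^\times$ and an automorphism $\alpha$ of $\K$ with $\alpha u_{i-1}=u_{i-1}$ and $\alpha u_i=\varepsilon^{(i)}u_i$ such that $y\,Z\,\alpha(Z)$ is a square in the compositum $\C(u_{i-1})\,L_i\,\alpha(L_i)$.
\end{quote}
By assumption, $(D_1)$ holds with $y=1$. We show that $(D_n)$ is false and that $(D_i)$ implies $(D_{i+1})$ for $i<n$.

\emph{Step 1: Removing $u_{i-1}$.} Assume $(D_i)$. For $0\le j\le M+1$, choose an automorphism $\beta_j$ that fixes $u_{i-1}$ and sends $u_i$ to $\eta_j^{(i)}u_i$. Let $\mathcal G$ be the family of the $2M+4$ automorphisms $\beta_j$ and $\beta_j\alpha$, and let $E$ be the compositum of the fields $\gamma(L_i)$, $\gamma\in\mathcal G$. Every $\gamma$ preserves $\C(u_i)$, so $E$ is algebraic over $\C(u_i)$. Put
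\[
Y_j\coloneqq\beta_j\big(Z\,\alpha(Z)\big)\in E^\times.
\]
Each $yY_j$ is a square in $E(u_{i-1})$, and hence so are the $M+1$ elements $Y_0Y_j$, $j\ge1$. By Lemma~\ref{L:chain}(ii),
\begin{equation}\label{eq:relation}
\prod_{j\in I}Y_j\ \text{ is a square in $E$ for some nonempty } I\subseteq\{0,\dots,M+1\}.
\end{equation}

\emph{Step 2: The case $i=n$.} Here $E=\C(u_n)$. Up to a square, $Y_j$ is the product of the forms in $\eta_j^{(n)}(J\triangle\varepsilon^{(n)}J)$, evaluated at $u_n$. By the choice of signs and Lemma~\ref{L:chain}(i), the $Y_j$ are independent in $E$. This contradicts \eqref{eq:relation}.

\emph{Step 3: Isolating one branch when $i<n$.} Pick $j\in I$ and apply $\beta_j^{-1}$ to \eqref{eq:relation}. This multiplies the sign vectors of all members of $\mathcal G$ by $\eta_j^{(i)}$, which preserves the disjointness in Lemma~\ref{L:signs}(iv). We may thus assume $\beta_j=\mathrm{id}$. Let $E'$ be the compositum of the fields $\gamma(L_i)$ with $\gamma\ne\mathrm{id}$. Then $E'\supseteq\C(u_i)$, and \eqref{eq:relation} says that
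\begin{equation}\label{eq:isolated}
xZ\ \text{ is a square in } L_iE'\ \text{ for some nonzero } x\in E'.
\end{equation}
Form the radical tree over $\C(u_i)$ that has one branch $\gamma u_{i+1},\dots,\gamma u_n$ for each $\gamma\in\mathcal G$. By disjointness, each word at the root is a product of distinct linear forms in $u_i$. So condition (a) of Lemma~\ref{L:tree} follows from Lemma~\ref{L:chain}(i). Condition (b) concerns only the nodes $\gamma u_l$ with $i<l<n$, where it follows from \eqref{eq:star}. The tree therefore has full degree, and in particular $[E'(u_{i+1}):E']=2^M$.

Choose an automorphism $\alpha'$ that fixes $E'$ pointwise and sends $u_{i+1}$ to $\varepsilon^{(i+1)}u_{i+1}$. Multiplying \eqref{eq:isolated} by its image under $\alpha'$ shows that $Z\,\alpha'(Z)$ is a square in $L_i\,\alpha'(L_i)\,E'$.

\emph{Step 4: Discarding the other branches.} Enlarge the tree by attaching the branch $\alpha'u_{i+2},\dots,\alpha'u_n$ to the node $u_{i+1}$. If $i+1=n$, nothing is attached. Condition (a) is unaffected. If $i+1<n$, a word at $u_{i+1}$ now has the form $\Pi_{J'}(u_{i+1})$, where $J'$ is a nonempty subset of the disjoint union $J_{g_{i+2}}\cup\varepsilon^{(i+1)}J_{g_{i+2}}$. Such a set is $4$-thin, so (b) holds there by \eqref{eq:star}. A new node $\alpha'u_l$ has the path field $\alpha'(L_{i,l})$, so \eqref{eq:star} gives (b) at the new nodes too.

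Apply the second assertion of Lemma~\ref{L:tree} to the subtree $\mathcal R$ formed by the root, the node $u_{i+1}$, and all its descendants. We have $K_{\mathcal R}=\C(u_i)\,L_{i+1}\,\alpha'(L_{i+1})$, and all radicands of nodes in $\partial\mathcal R$ lie in $\C(u_i)$. Hence $y'Z\,\alpha'(Z)$ is a square in $K_{\mathcal R}$ for some $y'\in\C(u_i)^\times$. This is $(D_{i+1})$.
\end{proof}

Note that $(D_i)$ involves only two conjugates of $Z$ for every $i$. This is why the condition on $M$ does not depend on the depth.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each layer, replace every filter by a fixed representative of its class, and merge the paths that become equal. Each feature map changes only by a translation and a positive factor, and the assumptions are preserved. We may therefore assume that distinct filters of a layer are inequivalent.

Fix $A$ of positive measure. We first find a connected open set $O$ that meets $A$ in positive measure and on which all neurons are real-analytic and positive. Start with $O=\C^M$, and suppose that this has been achieved up to depth $n-1$. The complex-valued real-analytic functions on $O$ form an integral domain, in which the $f_k$ and $\overline{f_k}$ are algebraically independent. The neurons up to depth $n-1$ are algebraic over them, so we may view them as elements of $\K$. By assumption (ii), the feature maps along a path that has a child form a chain. By Lemma~\ref{L:chain}(i), or trivially if $n=1$, no argument of a modulus at depth $n$ vanishes identically. We remove the zero sets of these arguments, which are null, and pass to a component that meets $A$ in positive measure.

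The network is now a radical tree over $K=\C(f,\overline f)$. A word at the root is a product of distinct linear forms in $f,\overline f$, so it is not a square. The sets $J_g$ of inequivalent filters in a later layer are disjoint. Hence a word at $p\ne e$ is $\Pi_J(u_p)$ for a nonempty set $J$ of one-sided forms. Lemma~\ref{L:signs}(i) and \eqref{eq:star} give condition (b). By Lemma~\ref{L:tree}, the $M(|\mathcal Q|-1)$ neurons generate an extension of $K$ of degree $2^{M(|\mathcal Q|-1)}$.

The products of distinct neurons, including the empty product, span this extension and therefore form a basis. In particular, $1$ and the neurons are linearly independent over $K$. It follows that the neurons and the functions $\Re f_k,\Im f_k$ are linearly independent on $O$, and thus on $A$.

Consequently, the vectors $(U[q]f)_{q\in\mathcal Q}$, $f\in A$, span $\C^M\times(\R^M)^{|\mathcal Q|-1}$ over $\R$. Convolution with $\chi_1$ has real rank $2|C_1|$ on $\C^M$. A real vector is annihilated by convolution with $\chi_{n+1}$ exactly when its Fourier transform vanishes on $C_{n+1}\cup(-C_{n+1})$, so the rank on $\R^M$ is the size of this set. Theorem~\ref{thm:hb} now yields \eqref{eq:main}.
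\end{proof}

\subsection{Sigmoidal networks of arbitrary depth}
Let $\vartheta(t)=r(e^{ct})$, where $c\in\C^\times$ and $r$ is a nonconstant rational function, with arbitrary values assigned at the poles. Examples are $\tanh$, $\tan$, and the sigmoid. We consider
\begin{equation}\label{eq:sig}
\rho(z)=\vartheta(z)\qquad\text{or, if $\vartheta$ is real on $\R$,}\qquad\rho(z)=\vartheta(\Re z)+i\vartheta(\Im z).
\end{equation}
For the second form with $\vartheta=\tanh$, the independence of the neurons can also be derived from \cite{vb}. We give a short proof for the whole class from Ax's theorem \cite[Theorem 3]{ax}: if analytic functions $b_1,\dots,b_s$ of $x$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then
\[
\operatorname{trdeg}_\C\C(b_1,\dots,b_s,e^{b_1},\dots,e^{b_s})\ge s+\operatorname{rank}(\partial b/\partial x).
\]

\begin{theorem}\label{thm:sig}
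Let $\rho$ be as in \eqref{eq:sig}. Suppose that in each layer the vectors $T_kg_\lambda$, $(k,\lambda)\in\ZM\times\Lambda_n$, are pairwise non-proportional. Then
\[
\SC(\Phi)=4\sum_{q\in\mathcal Q}|C_{|q|+1}|.
\]
\end{theorem}
\begin{proof}
In the first case of \eqref{eq:sig}, put $x=f$. In the second, put $x=(\Re f,\Im f)$ and count real and imaginary parts as separate neurons. Let $m$ be the length of $x$. Each neuron is $\vartheta$ applied to a linear form in the previous layer, and the forms of a layer are nonzero and pairwise non-proportional.

Fix $A$ of positive measure. Suppose that $1$, the $x_l$, and the neurons of depth less than $n$ are analytic and linearly independent on a connected open set that meets $A$ in positive measure. Let $V$ be the span of the $x_l$ and these neurons. It contains no nonzero constant. The arguments $y_j$ of the neurons of depth at most $n$ are nonzero, pairwise non-proportional elements of $V$. After removing a null set and passing to a component, they avoid the poles of $\vartheta$.

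Let $b_1,\dots,b_s\in V$ be a basis of the additive group generated by the $x_l$ and the $y_j$. Write $y_j=\ell_j(b)$ with integer linear forms $\ell_j$. Every $\vartheta(y_j)$ is a rational function of the $e^{cb_l}$, so $\C(b,e^{cb})=\C(x,e^{cb})$. By Ax's theorem, the $m+s$ functions $x,e^{cb}$ are algebraically independent. A relation $\sum_ja_j\vartheta(y_j)=h(x)$ with $h$ affine therefore implies $\sum_ja_j\vartheta(\ell_j(t))=h(x)$ for independent variables $t\in\C^s$ and $x$. As $\vartheta$ is nonconstant and periodic, it is not a polynomial, and Lemma~\ref{L:ridge} forces all $a_j$ to vanish. This extends the independence to depth $n$.

It follows that the real and imaginary parts of all $(U[q]f)_k$, $q\in\mathcal Q$, are linearly independent on $A$. In the first case we use here that a holomorphic function with zero real part is constant. Node $q$ thus contributes real dimension $2|C_{|q|+1}|$, and Theorem~\ref{thm:hb} applies.
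\end{proof}

\subsection{The Weyl--Heisenberg frame at every depth}
Let $R=2m_0+1$ and $M=(L+1)R$. In the Weyl--Heisenberg frame of \cite[Subsection 4.1]{hb}, $\widehat\chi$ is the indicator of $\{-m_0,\dots,m_0\}$, and $\widehat{g_\lambda}$ is its shift by $\lambda R$, $1\le\lambda\le L$. It is shown there that $|\cdot|^2$ gives the capacity $2(M+R+L(R-2))$ for $R\ge3$ and every depth $\nd\ge2$.

\begin{corollary}\label{cor:WH}
Let $M\ge25$ be odd, $R\ge3$, and $L\ge2$. The network of depth $\nd$ built from this frame satisfies
\[
\SC(\Phi)=4R\sum_{n=0}^{\nd}(L/2)^n\quad\text{if $\rho=|\cdot|$},\qquad
\SC(\Phi)=4R\sum_{n=0}^{\nd}L^n\quad\text{if $\rho$ is as in \eqref{eq:sig}}.
\]
\end{corollary}
\begin{proof}
Here $L$ is even, and the bands with $\lambda\le L/2$ partition $\{1,\dots,(M-1)/2\}$. The remaining filters are $g_{L+1-\lambda}=\overline{g_\lambda}$. So all filters are one-sided of width $R$, and $N_n=L(L/2)^{n-1}$. Apply Theorems~\ref{thm:main} and~\ref{thm:sig}.
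\end{proof}

\section{Consequences for Scattering Network Design}\label{sec:design}
Our formulas have the following implications.
\begin{enumerate}[label=(\alph*)]
\item Depth need not saturate. For the Weyl--Heisenberg frame in Corollary~\ref{cor:WH} with $L\ge4$, the capacity of the modulus network grows exponentially with depth, whereas that of the $|\cdot|^2$ network is constant from depth two on.
\item Under the assumptions of Theorem~\ref{thm:main}, the shape of the filters on their pass bands matters only through equivalence. For example, take $s$ inequivalent filters ordered by decreasing width, keep all paths with strictly increasing indices, and use an output band $C=-C$ throughout. Then $N_n=\binom sn$ and $\SC(\Phi)=2|C|(2^s+1)$.
\item The modulus should not be combined with real filters. If all filters beyond the first layer are real, then at every depth
\begin{equation}\label{eq:real}
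\SC(\Phi)\le4|C_1|+2M|\Lambda_1|.
\end{equation}
Indeed, the arguments of all later moduli are real, and one of their finitely many sign patterns occurs on a set of positive measure. On this set every neuron is a linear combination of the first-layer neurons. In particular, one-sidedness cannot simply be dropped from Theorem~\ref{thm:main}.
\end{enumerate}

\paragraph{Comparison with numerical values.}
The experiment in \cite[Section 5]{hb} uses $M=25$, depth three, four filters, and an output band of five frequencies. It covers the Weyl--Heisenberg frame with $R=5$ and a frame of real wavelets with spectral supports $2^j\{8,\dots,17\}$, $0\le j<4$. These four sets are distinct, and the differences within each generate $\mathbb Z/25\mathbb Z$. So Theorem~\ref{thm:sig} applies to both frames, and \eqref{eq:real} to the second. Table~\ref{tab} lists the capacities for the parameters as stated there. The numerical value for the Weyl--Heisenberg modulus network agrees closely with ours, while several others do not. In particular, $\tanh$ and the sigmoid give the same capacity.

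\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & $|\cdot|$ & $\tanh$ & sigmoid\\ \hline\hline
Weyl--Heisenberg & $300$ \ $(300.6)$ & $1700$ \ $(1722.6)$ & $1700$ \ $(565)$\\ \hline
Wavelet & $\le220$ \ $(860)$ & $1700$ \ $(3187.6)$ & $1700$ \ $(2869.2)$\\ \hline
\end{tabular}
\caption{Proved separation capacities, with the numerical values of \cite{hb} in parentheses.}\label{tab}
\end{table}

\paragraph{Open cases.}
We do not know whether Theorem~\ref{thm:main} holds without assumption (ii) or for $M<24$. The former is needed for Lemma~\ref{L:chain}, the latter only for Lemma~\ref{L:signs}. Pooling between layers is not covered.

\appendix
\section{Notation}\label{app:notation}
We set $\omega\coloneqq e^{2\pi i/M}$, $\widehat f_m\coloneqq\sum_kf_k\omega^{-km}$, $(f*g)_k\coloneqq\sum_lf_lg_{k-l}$, and $(T_kf)_l\coloneqq f_{l-k}$. The spectrum of $f$ is $\supp\widehat f$. Products, squares, and conjugates of vectors are taken entrywise. The subgroup of $\ZM$ generated by $S$ is $\langle S\rangle$, the symmetric difference is $\triangle$, and $|q|$ is the length of a path. For a field $F$, we write $F^\times$ for its nonzero elements and $F(u)$ for the field obtained by adjoining the entries of $u$. Juxtaposition of fields denotes their compositum.

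\section{Proofs of the Auxiliary Lemmas}\label{app:proofs}
We shall use twice that a nonzero vector whose spectrum lies in $s\le M$ consecutive frequencies has at most $s-1$ zero entries. Indeed, up to a modulation, its entries are values of a nonzero polynomial of degree less than $s$ at distinct points.

\subsection{Proof of Lemma~\ref{L:chain}}\label{app:chain}
For $3\le R<M/2$, let $V_R\subset\C^M$ be the space of vectors with spectrum in $\{-R+1,\dots,R-1\}$, and set
\[
X_R\coloneqq\{u\in\C^M:u^2\in V_R\}.
\]

\emph{The coordinate ring of $X_R$ is factorial.} The cone $X_R$ is defined by the $M-2R+1$ quadrics $\sum_k\omega^{-km}u_k^2=0$, $R\le m\le M-R$. A nonzero point of $X_R$ has at least $M-2R+2$ nonzero entries. By Vandermonde's determinant, the Jacobian $(2\omega^{-km}u_k)_{m,k}$ has full row rank there. So the quadrics define a smooth projective complete intersection of dimension $2R-2\ge4$. By the Grothendieck--Lefschetz theorem, the homogeneous coordinate ring of a smooth complex complete intersection of dimension at least three is a unique factorization domain; see \cite[Corollary IV.3.2]{ample} and \cite[Exercises II.6.3 and II.8.4]{hartshorne}. In particular, $X_R$ is irreducible of dimension $2R-1$.

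The ideal of $X_R$ contains no nonzero linear form. For degree reasons, nonzero linear forms are irreducible in $\C[X_R]$, and non-proportional ones are not associates. They are thus independent in $\C(X_R)$.

\emph{Each $u_i$ is a generic point of $X_{R_i}$.} By this we mean $\C[u_i]\cong\C[X_{R_i}]$, which will prove (i). It suffices to show that the $2R_i-1$ Fourier coefficients of $u_i^2$ with indices $-R_i+1,\dots,R_i-1$ are algebraically independent.

Let $g$ be a one-sided band-pass filter of width $R$, and let $B\coloneqq\C^M*g$. The map
\begin{equation}\label{eq:product}
B\times\overline B\to V_R,\qquad(w,w')\mapsto ww',
\end{equation}
is onto, since a polynomial of degree at most $2R-2$ is a product of two of degree at most $R-1$. This settles $i=1$. For $i>1$, we have $X_{R_i}\subseteq X_{R_{i-1}}$. By induction, it is therefore enough to show that $Q(u)\coloneqq(u*g)(u*\overline g)$ maps $X_R$ onto a Zariski dense subset of $V_R$. Exchanging $g$ and $\overline g$ if necessary, assume $\supp\widehat g=\{a,\dots,a+R-1\}\subset(0,M/2)$.

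For $p\in\C^{R-1}$, let $P(x)\coloneqq1+p_1x+\dots+p_{R-1}x^{R-1}$, and expand $\sqrt{P(x)}=\sum_mc_m(p)x^m$ with $c_0=1$. For small $\delta>0$, the real vector $u$ with entries
\[
u_k\coloneqq|P(\delta\omega^k)|=\sum_{m,l\ge0}c_m(p)\overline{c_l(p)}\,\delta^{m+l}\omega^{k(m-l)}
\]
lies in $X_R$. For $0<m<M/2$, this gives
\begin{equation}\label{eq:asymptotic}
\widehat u_m=M\delta^m\big(c_m(p)+O(\delta)\big),
\end{equation}
locally uniformly in $p$ together with first derivatives.

We claim that the map $\C\times\C^{R-1}\to\C^R$, $(t,p)\mapsto(tc_m(p))_{a\le m<a+R}$, has invertible differential at $t=1$, $P=1-x$. Its derivative in a nonzero direction $(\dot t,\dot P)$ consists of Taylor coefficients of $H(x)(1-x)^{-1/2}$, where $H=\dot tP+\dot P/2$. Since $\dot P(0)=0$, we have $H\ne0$. Write $H=\sum_{j=0}^{R-1}h_j(1-x)^j$. The coefficient of $x^m$ is
\[
\frac{\Gamma(m-R+\frac32)}{m!}\sum_{j=0}^{R-1}\frac{h_j}{\Gamma(\frac12-j)}\cdot\frac{\Gamma(m-j+\frac12)}{\Gamma(m-R+\frac32)}.
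\]
The last quotient is a polynomial in $m$ of degree exactly $R-1-j$. The sum is thus a nonzero polynomial of degree less than $R$, and cannot vanish for $R$ values of $m$. This proves the claim.

By \eqref{eq:asymptotic} and the inverse function theorem, for a fixed small $\delta$ the vectors $t(u*g)$ fill a nonempty open subset $\Omega$ of $B$. Since $Q(|t|u)=|t(u*g)|^2$, the set $Q(X_R)$ contains $w\overline w$ for all $w\in\Omega$. A polynomial that vanishes on these vectors yields a polynomial identity in $w$ and $\overline w$. It therefore vanishes on the image of \eqref{eq:product}, which is $V_R$. This proves density, and with it (i).

\emph{Proof of (ii).} The field $F\coloneqq\C(u_i^2)$ is generated by $2R_i-1$ algebraically independent quadratic forms in $u_{i-1}$. Complete them to a transcendence basis of $\C(u_{i-1})$ by a tuple $v$ of entries of $u_{i-1}$. The degree $[\C(u_{i-1}):F(v)]$ is the number of points in a general fiber of the corresponding map. This fiber is defined by linear equations and at most $M$ quadrics: there are $2R_1-1$ if $i=1$, and $(M-2R_{i-1}+1)+(2R_i-1)$ otherwise. By B\'ezout's inequality, the degree is at most $2^M$. Hence $[E(u_{i-1}):E(v)]\le2^M$.

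Since $E$ is algebraic over $F$, the extension $E(v)/E$ is purely transcendental. Elements independent in $E$ thus remain independent in $E(v)$. The square roots of $M+1$ such elements generate an extension of $E(v)$ of degree $2^{M+1}$, so they cannot all lie in $E(u_{i-1})$.\qed

\subsection{Proof of Lemma~\ref{L:signs}}\label{app:signs}
Each side contains $\lceil M/2\rceil-1$ frequencies, so a one-sided vector has at least $\lfloor M/2\rfloor+2$ nonzero entries. A sign vector fixes a form up to a factor exactly when it is constant on the support of the coefficients. Every orbit in $\mathcal F$ therefore has at least $D\coloneqq2^{\lfloor M/2\rfloor+1}$ elements. For $M\ge24$,
\[
D>8M(M+1)\ge32(M+2).
\]
Indeed, the first inequality holds for $M=24,25$, and persists when $M$ is increased by two.

(i) Suppose that the vectors $w$ and $\varepsilon w$ have their spectra on the same side. Then so do $w+\varepsilon w$ and $w-\varepsilon w$. These have disjoint supports, and cannot both have more than $M/2$ nonzero entries. Hence $\varepsilon w=\pm w$. An orbit thus contains at most one form from each side.

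(ii) Take $w\in J$. As $t<D$, there is an $\varepsilon$ with $\varepsilon w\notin J$. Then $J\triangle\varepsilon J$ is nonempty and meets each orbit in at most $2t$ elements.

(iii) Choose $\varepsilon$ by (ii). The translates of $J\triangle\varepsilon J$ cover some orbit, and so does any subfamily whose indicators form a basis of their span. Each translate has at most $32$ elements in this orbit. The basis therefore has at least $D/32\ge M+2$ members.

(iv) If $\eta$ is a uniformly random sign vector, $w\in\mathcal F$, and $J$ is $t$-thin, then $\eta w\in J$ with probability at most $t/D$. As $4M<D$, there is an $\varepsilon$ with $J_g\cap\varepsilon J_g=\emptyset$. The set $J'\coloneqq J_g\cup\varepsilon J_g$ is $4$-thin and consists of $2M$ pairs of complex conjugate forms. The same is true of its translates. Hence $\eta J'$ meets a given translate of $J'$ with probability at most $8M/D$. Since $8M(M+1)<D$, we can choose $\eta_0,\dots,\eta_{M+1}$ one after another so that the sets $\eta_jJ'$ are disjoint.\qed

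\subsection{Proof of Lemma~\ref{L:tree}}\label{app:tree}
We prove by induction on $|\mathcal S|$ that every subtree $\mathcal S$ has the following properties.
\begin{enumerate}[label=(\Alph*)]
\item $[K_{\mathcal S}:K]=2^{M(|\mathcal S|-1)}$.
\item If $\ell\ne e$ is a leaf of $\mathcal S$, $W$ is a word at $\ell$ in $\mathcal T$, and $x\in K_{\mathcal S\setminus\ell}^\times$, then $xW$ is not a square in $K_{\mathcal S}$.
\end{enumerate}
Both are trivial for $\mathcal S=\{e\}$.

We first describe how to \emph{prune} a leaf $\ell\ne e$ from a subtree $\mathcal S$ satisfying (B). Let $x\in K_{\mathcal S\setminus\ell}^\times$, let $y$ be the product of the radicands indexed by a set $I\subseteq\partial\mathcal S\times\ZM$, and suppose that $xy$ is a square in $K_{\mathcal S}$. By (B), $I$ involves no child of $\ell$, so $xy\in K_{\mathcal S\setminus\ell}$. By Kummer theory, we can add pairs $(\ell,k)$ to $I$ so that the new product $xy$ is a square in $K_{\mathcal S\setminus\ell}$. The enlarged set lies in $\partial(\mathcal S\setminus\ell)\times\ZM$. If $I$ is empty at the outset, (B) is not needed.

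Now assume (A) and (B) for all proper subtrees of $\mathcal S$, and let $\ell\ne e$ be a leaf of $\mathcal S$. Suppose that a product of a nonempty set of radicands of $\ell$ were a square in $K_{\mathcal S\setminus\ell}$. Pruning $\mathcal S\setminus\ell$ down to $\{e\}$ with $x=1$ would give a word at $e$ that is a square in $K$, contrary to (a). This proves (A). It also shows that every element of $\Gal(P_\ell/P_{\ell^-})$ extends to an automorphism of $K_{\mathcal S}$ fixing $K_{\mathcal S\setminus\ell}$.

Next, suppose that $xW$ is a square in $K_{\mathcal S}$, with $x$ and $W$ as in (B), and take $\sigma,\tau$ from (b). Then $W\sigma(W)\in P_\ell$ is a square in $K_{\mathcal S}$. Starting from $I=\emptyset$, prune $\mathcal S$ down to the path from $e$ to $\ell$. This uses (B) only for proper subtrees. We find that $yW\sigma(W)$ is a square in $P_\ell$, where $y$ is a product of radicands of nodes of $\mathcal S$ whose parents lie on this path. None of these parents is $\ell$, so $y\in P_{\ell^-}$ and $\tau(y)=y$. Multiplying by the image under $\tau$ shows that $W\sigma(W)\tau(W)\tau\sigma(W)$ is a square in $P_\ell$, contrary to (b). This proves (B).

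The first assertion of the lemma is (A) for $\mathcal T$. The second follows by pruning $\mathcal T$ down to $\mathcal R$.\qed

\end{document}
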